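\documentclass[preprint,11pt,authoryear,fleqn]{elsarticle}

\usepackage{amssymb,amsmath,xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newproof{proof}{Proof}
\newdefinition{definition}{Definition}
\newdefinition{assumption}{Assumption}

\newcommand{\MCDFP}{\textsc{MCDFP}\xspace}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\begin{frontmatter}

\title{An Approximation Scheme for Minimum Cost Dynamic $s$-$t$-Flows with Storage, Exact Time Horizon, and Exact Flow Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We present a fully polynomial-time approximation scheme (FPTAS) for the \emph{minimum cost dynamic flow problem} with one source, one sink, non-negative fees per unit of flow, and free storage at the nodes. The computed fractional flow has exactly the required value, respects the time horizon and all capacities, and costs at most $1+\varepsilon$ times the optimum. The known approximation scheme for this NP-hard problem extends the time horizon instead. Our algorithm buys capacity on a time grid that it refines with the help of dual solutions. We prove an approximate optimality criterion for such grids by averaging cuts over the values of the node potentials, and we show that polynomially many refinement steps suffice. In the same model, we obtain an FPTAS for the budget-constrained maximum dynamic flow problem with any number of budgets that exceeds neither the time horizon nor any budget.
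\end{abstract}

\end{frontmatter}

\section{Introduction}

In this paper, we give an approximation scheme for the \emph{minimum cost dynamic flow problem}, also known as the minimum cost flow over time problem. Each edge of a network has a capacity, a transit time, and a non-negative \emph{usage fee} that is charged for every unit of flow that traverses it. The task is to send $D$~units from a source to a sink within a time horizon~$T$ at minimum total fee. If the total fee is bounded and the flow value is to be maximized, we obtain the \emph{budget-constrained maximum dynamic flow problem}.

Dynamic flows were introduced by \citet{FF}, who showed that a maximum dynamic flow arises from repeating a static minimum cost flow over time. On this basis, \citet{HKTsimplex} name the budget-constrained maximum dynamic flow problem as an application of their network simplex method for static flows with a budget (see \citep{HKTapprox} for polynomial-time algorithms for the static problem). In that reduction, the budget bounds the fees of the underlying static flow. If every unit of the dynamic flow is charged, repeating a static flow is no longer optimal, and \citet{KW} proved that the problem is NP-hard even on series-parallel graphs. It can be solved in pseudo-polynomial time in the time-expanded network. \citet{Kam25,Kam26} investigates its complexity in fixed graphs, and \citet{SW} study the structure of optimal solutions for long time horizons.

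The main positive result for general graphs is due to \citet{FS}. Using condensed time-expanded networks, they compute in polynomial time a flow that costs no more than an optimal flow with horizon~$T$, but that may need time $(1+\varepsilon)T$. Their result also covers several sources and sinks. However, a relaxation of the horizon or of the flow value can change the optimal cost completely. Consider a path $s,v,w,t$ whose middle edge is doubled, with unit capacities. One of the two parallel edges has transit time~$0$ and fee~$1$, the other one has transit time~$1$ and fee~$0$, and the outer edges have neither transit times nor fees. Sending $D=T$ units within time~$T$ costs~$T$. With one more unit of time, or one unit of flow less, the cost is zero. If the horizon and the flow value must both be met, we are not aware of any earlier polynomial-time algorithm that approximates the cost within a constant factor on general instances. The case $D=1$ is the restricted shortest path problem, which has an FPTAS \citep{Hassin}.

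Our method builds on several known ideas. \citet{HT} solve the dynamic transshipment problem without costs in polynomial time and show that it can model edges that are open only during a time window (see also \citep{CS}). Storage is essential here: without it, a single change of one capacity makes the maximum dynamic flow problem NP-hard \citep{BFW}. Adaptive refinement of a time grid is a common technique for continuous linear programs \citep{Pullan,PC} and for service network design \citep{BHMS}. Finally, \citet{FS} absorb rounding errors by averaging. They average flows over time, which is what extends the horizon.

We prove that the minimum cost dynamic flow problem has an FPTAS that relaxes nothing but the cost (Theorem~\ref{thm:main}). The result holds for one source and one sink, time-independent integral data given in binary, and non-negative fees. The computed flow may be fractional and may wait at intermediate nodes, and it is returned as an explicit list of step functions. Since storage does not lower the optimal cost \citep{FS}, the optimal \emph{value} is approximated in the model without storage as well. The algorithm solves a covering linear program over cuts on a coarse time grid and bisects the cells on which the dual solution concentrates. Its analysis has two main ingredients. The first is an optimality criterion, for which we average \emph{cuts} over the values of the node potentials. This changes the fees by a factor close to one and leaves the horizon and the flow value untouched. The second is a way to combine the dual solutions of polynomially many refinement steps into one that meets the criterion. As a consequence, we obtain, in the same model, an FPTAS for the budget-constrained maximum dynamic flow problem with any number of budgets (Corollary~\ref{cor:max}).

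\section{Notation and Definitions}

An instance of the minimum cost dynamic flow problem (\MCDFP for short) consists of a directed multigraph $G=(V,E)$ with $n$ nodes and $m$ edges, a source~$s$ without incoming edges, a sink~$t$ without outgoing edges, a time horizon $T\in\mathbb{N}_{\geq1}$, and a flow value $D\in\mathbb{N}_{\geq1}$. Each edge~$e$ has a capacity~$u_e$, a transit time~$\tau_e$, and a usage fee~$b_e$, all in $\mathbb{N}_{\geq0}$. We let $\cU\geq1$ and $\cB\geq1$ be the smallest positive integers that bound the capacities and the fees, respectively. We write $a^+:=\max\{a,0\}$ and denote the length of an interval~$I$ by~$|I|$.

A \emph{dynamic flow} $f$ assigns to each edge a measurable rate $f_e\colon\mathbb{R}\to[0,u_e]$ that vanishes outside $[0,T-\tau_e)$. With $F_e(\xi):=\int_{-\infty}^{\xi}f_e$, the \emph{excess} of node~$v$ at time~$\xi$ is
\[
 \ex_v(\xi):=\sum_{e\text{ enters }v}F_e(\xi-\tau_e)-\sum_{e\text{ leaves }v}F_e(\xi).
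\]
The excesses must satisfy \eqref{eq:storage} and \eqref{eq:empty} below, and $\ex_t(T)$ is the \emph{value} of~$f$. The problem reads as follows:
\begin{subequations}
\begin{align}
 \min\ & b(f):=\sum_{e\in E}b_e\cdot F_e(T)\\
 \text{s.t.}\ & \ex_v(\xi)\geq0 \quad \forall v\neq s,\ \xi\in[0,T],\label{eq:storage}\\
 & \ex_v(T)=0 \quad \forall v\notin\{s,t\},\label{eq:empty}\\
 & \ex_t(T)=D.
\end{align}
\end{subequations}
Its optimal value is denoted by $\OPT$. Averaging the rates over unit intervals preserves feasibility and cost, so our results carry over to fractional flows in discrete time.

A \emph{cut} is a vector $\theta\in[0,T]^V$ with $\theta_s=0$ and $\theta_t=T$. One should think of node~$v$ as being on the side of the source from time~$\theta_v$ on. An edge $e=(v,w)$ crosses the cut during the possibly empty interval
\[
 J_e(\theta):=[\theta_v,\ \theta_w-\tau_e).
\]
We will need the following standard inequality for integral as well as for fractional cuts.

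\begin{lemma}\label{lem:weak}
Every dynamic flow~$f$ and every cut~$\theta$ satisfy $\ex_t(T)\leq\sum_{e\in E}\int_{J_e(\theta)}f_e$.
\end{lemma}

\begin{proof}
By \eqref{eq:storage} and $\ex_s(0)=0$, we have
\[
 \ex_t(T)\leq\sum_{v\in V}\ex_v(\theta_v)=\sum_{e=(v,w)}\bigl(F_e(\theta_w-\tau_e)-F_e(\theta_v)\bigr),
\]
and each term of the last sum is at most $\int_{J_e(\theta)}f_e$.
\qed\end{proof}

A \emph{plan} $y$ assigns to each edge a step function $y_e\colon[0,T)\to[0,u_e]$ with integral breakpoints and rational values, given as a list of its pieces. The \emph{capacity} of a cut under this plan is $y(\theta):=\sum_{e}\int_{J_e(\theta)}y_e$. In order to turn plans into flows, we use the following result, whose continuous-time version is due to \citet{FT}.

\begin{theorem}[\citealp{HT}]\label{thm:HT}
Consider a network with constant rational capacities, integral transit times, an integral time horizon, and several sources and sinks with rational supplies and demands. One can decide in polynomial time whether a dynamic flow meets all supplies and demands within the horizon. If so, one can compute such a flow, with step functions as rates, in polynomial time. \qed
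\end{theorem}

The algorithm returns a sum of polynomially many chain flows, from which the steps can be read off. The next lemma is a consequence of the construction for time windows in \citep{HT}. We include a proof since we need both the flow and the cut.

\begin{lemma}\label{lem:plan}
Given a plan~$y$ and a rational number $D'>0$, one can compute in polynomial time either a dynamic flow $f\leq y$ of value~$D'$ whose rates are step functions, or an integral cut~$\theta$ with $y(\theta)<D'$.
\end{lemma}

\begin{proof}
Consider the time-expanded network with layers $0,\dots,T-1$, capacities~$y$, and uncapacitated storage edges. Its cuts of finite capacity between $(s,0)$ and $(t,T-1)$ are exactly the integral cuts defined above. By the max-flow min-cut theorem and Lemma~\ref{lem:weak}, exactly one of the two objects exists.

We first show how to find the flow if it exists. Restrict each $y_e$ to $[0,T-\tau_e)$. For each piece of an edge $e=(v,w)$, say with value~$c$ on $I=[\alpha,\beta)$, introduce nodes $v'$ and $w'$, a source~$s'$ with supply $c|I|$, and a sink~$t'$ with demand $c|I|$. Replace the piece by the five edges
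\[
 (v,v'),\quad (w',v'),\quad (w',w),\quad (s',w'),\quad (v',t')
\]
of capacity~$c$ and with transit times $0$, $0$, $\tau_e$, $\alpha$, and $T-\beta$, respectively. Give $s$ supply~$D'$ and $t$ demand~$D'$.

A flow $f\leq y$ of value~$D'$ yields a solution of this transshipment problem. We use $(s',w')$ at rate~$c$ during $[0,|I|)$. During~$I$, we use $(v',t')$ at rate~$c$, the edges $(v,v')$ and $(w',w)$ at rate~$f_e$, and $(w',v')$ at rate $c-f_e$.

Conversely, consider a solution of the transshipment problem. Let $X_1(\xi)$, $X_2(\xi)$, and $X_3(\xi)$ be the amounts that have entered $(v,v')$, $(w',v')$, and $(w',w)$ by time~$\xi$, and let $Y(\xi):=c\cdot|I\cap[0,\xi)|$. At most $Y(\xi)$ units have reached~$w'$ by time~$\xi$. At least $Y(\xi)$ units have left~$v'$, because $c|I|$ units must leave it by time~$\beta$. Hence,
\[
 X_3\leq Y-X_2\leq X_1,
\]
with equality at time~$T$. Nothing reaches~$w'$ before time~$\alpha$ and nothing can leave~$v'$ after time~$\beta$, so $X_2$ increases only during~$I$. Thus, $Y-X_2$ is the cumulative flow of a rate in $[0,c]$ that vanishes outside~$I$. Sending this rate over~$e$ removes flow from~$v$ no earlier, and delivers it to~$w$ no later, than the five edges do. Doing so for all pieces gives a flow $f\leq y$ of value~$D'$. Theorem~\ref{thm:HT} therefore decides whether the flow exists and computes it.

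Now assume that it does not exist, and call an integral cut \emph{violated} if its capacity is less than~$D'$. After adding an edge $(s,v)$ with capacity~$D'$ and transit time $a\in\{0,\dots,T\}$, exactly the violated cuts with $\theta_v\leq a$ remain violated. For one node $v\notin\{s,t\}$ after the other, we find by binary search the smallest $a=a_v$ for which a violated cut remains, and we keep the corresponding edge. A cut that is violated in the end has $\theta_v=a_v$ for all these nodes.
\qed\end{proof}

By Lemma~\ref{lem:plan}, we can recognize infeasible instances and solve those in which the edges without fees suffice. We may thus make the following assumption.

\begin{assumption}\label{ass:nontrivial}
There is a dynamic flow of value~$D$, but none that uses only edges with $b_e=0$.
\end{assumption}

Under this assumption, there is an integral cut in which the edges without fees have capacity at most $D-1$. By Lemma~\ref{lem:weak}, the other edges carry at least one unit of any feasible flow, so $\OPT\geq1$.

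For the desired accuracy $\varepsilon\in(0,1]$, we fix the parameters
\begin{equation}\label{eq:parameters}
\begin{aligned}
 &\gamma:=\frac{1}{\lceil20/\varepsilon\rceil},\qquad
 \Lambda_0:=mT\cB,\qquad
 L:=\Bigl\lceil\log_2\frac{2mT\cU\cB}{\gamma}\Bigr\rceil,\\
 &\delta:=\frac{\gamma^2}{100L},\qquad
 \kappa:=\frac{\gamma}{2nL^2},\qquad
 \rho:=\frac{\delta\kappa}{8},\qquad
 N:=\frac{2mL}{\rho},\qquad
 R:=\frac{N}{\gamma}.
\end{aligned}
\end{equation}
Note that $\gamma\leq1/20$ and that $N$ and $R$ are integers that are polynomially bounded in the input size and~$1/\varepsilon$.

\section{Refinement Steps}\label{sec:steps}

To \emph{bisect} an interval $[\alpha,\beta)$ with integral ends and length at least two means to divide it at $\lfloor(\alpha+\beta)/2\rfloor$. A \emph{cell} is a pair $(e,I)$ of an edge~$e$ and an interval~$I$ that arises from $[0,T)$ by repeated bisection. The cells of an edge form a binary tree of depth at most~$L$ whose leaves have length one. A \emph{grid}~$\cG$ is a set of cells whose intervals partition $[0,T)$ for every edge. Different edges may be partitioned differently.

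On a given grid, we buy capacity at a constant rate in every cell and pay the fee for all of it, whether it is used or not. This leads to the linear program
\begin{subequations}\label{eq:LP}
\begin{align}
 \min\ & \sum_{(e,I)\in\cG}b_e\cdot|I|\cdot y_{e,I}+\Lambda_0\cdot z\\
 \text{s.t.}\ & \sum_{(e,I)\in\cG}|I\cap J_e(\theta)|\cdot y_{e,I}+z\geq D \quad\text{for all integral cuts }\theta,\\
 & 0\leq y_{e,I}\leq u_e\quad\forall (e,I)\in\cG,\qquad z\geq0,
\end{align}
\end{subequations}
whose optimal value we denote by $C(\cG)$. The variable~$z$ only serves to keep the dual solutions bounded.

A \emph{packing}~$\mu$ assigns non-negative weights to the integral cuts. We write $|\mu|$ for its total weight and $\mu\{\dots\}$ for the weight of the cuts with a given property. The \emph{load} of edge~$e$ at time~$\xi$ is $\ell^\mu_e(\xi):=\mu\{\xi\in J_e(\theta)\}$, and the load of a cell is $\ell^\mu_e(I):=\int_I\ell^\mu_e$. After eliminating the multipliers of the upper bounds, the dual of \eqref{eq:LP} is to maximize
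\[
 \val_\cG(\mu):=D\cdot|\mu|-\sum_{(e,I)\in\cG}u_e\cdot\bigl(\ell^\mu_e(I)-b_e|I|\bigr)^+
\]
over all packings with $|\mu|\leq\Lambda_0$. The function $\val_\cG$ is concave. It is in general \emph{not} a lower bound on $\OPT$, because it compares the load with the fee only on average over each cell.

\begin{lemma}\label{lem:solve}
In time polynomial in the input size and in $|\cG|$, one can compute a dynamic flow of value~$D$ and cost at most $C(\cG)$, as well as a packing~$\mu$ with $|\mu|\leq\Lambda_0$ and $\val_\cG(\mu)=C(\cG)$. In particular, $C(\cG)\geq\OPT\geq1$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:plan} with $D'=D-z$ solves the separation problem for~\eqref{eq:LP}. The ellipsoid method therefore yields an optimal solution $(y,z)$ and an optimal dual solution that is supported on polynomially many of the inequalities \citep[Sections~6.4 and~6.5]{GLS}.

Consider the plan $y'_{e,I}:=\min\{u_e,\,y_{e,I}+z\}$ and an integral cut~$\theta$. If $y'_{e,I}=u_e$ in all cells that meet the intervals $J_e(\theta)$, then $y'(\theta)\geq D$ by Assumption~\ref{ass:nontrivial} and Lemma~\ref{lem:weak}. Otherwise, the plan was raised by~$z$ during at least one unit of time in some $J_e(\theta)$, so $y'(\theta)\geq y(\theta)+z\geq D$. Lemma~\ref{lem:plan} thus returns a flow $f\leq y'$ of value~$D$. Its cost is at most $\sum b_e|I|y_{e,I}+mT\cB z=C(\cG)$.
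\qed\end{proof}

We say that a cut~$\theta$ \emph{splits} the cell $(e,[\alpha,\beta))$ with $e=(v,w)$ if
\[
 \alpha<\theta_v<\beta\qquad\text{or}\qquad\alpha+\tau_e<\theta_w<\beta+\tau_e.
\]
If it does not, then $J_e(\theta)$ contains $[\alpha,\beta)$ or is disjoint from it. A cut splits at most two among any disjoint cells of an edge, and an integral cut splits no cell of length one. Only split cells are worth refining, in the following sense.

\begin{lemma}\label{lem:compare}
Let $\cG$ and $\cP$ be grids and let $\mu$ be a packing. If every cell of~$\cG$ that is split by a cut of positive weight is contained in a cell of~$\cP$, then $\val_\cP(\mu)\geq\val_\cG(\mu)$.
\end{lemma}

\begin{proof}
We pass from~$\cG$ to the common refinement of $\cG$ and~$\cP$. This subdivides only cells on which the load is constant, so the value does not change. We then merge cells to obtain~$\cP$. This does not decrease the value since $(a+a')^+\leq a^++(a')^+$.
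\qed\end{proof}

Bisecting all split cells could double the size of the grid in every step. We therefore measure how much each cut contributes to the dual value. The weights~$\mu$ are not suitable for this, since cuts of tiny weight may account for most of the value.

\begin{lemma}\label{lem:shares}
Let $\mu$ be a packing with $\val_\cG(\mu)>0$. One can compute in polynomial time a probability distribution~$\nu$ on the support of~$\mu$ such that
\[
 \val_\cG(\chi\mu)\geq\val_\cG(\mu)\cdot\sum_\theta\chi(\theta)\nu(\theta)
\]
for all factors $\chi(\theta)\in[0,1]$ that vanish wherever $\nu$ does.
\end{lemma}

\begin{proof}
For $(e,I)\in\cG$, let $\varphi_{e,I}:=(1-b_e|I|/\ell_e^\mu(I))^+$, with $\varphi_{e,I}:=0$ if the load is zero. For every packing $\mu'\leq\mu$, we have $(1-\varphi_{e,I})\,\ell^{\mu'}_e(I)\leq b_e|I|$. Hence,
\[
 \bigl(\ell_e^{\mu'}(I)-b_e|I|\bigr)^+\leq\varphi_{e,I}\cdot\ell_e^{\mu'}(I),
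\]
with equality for $\mu'=\mu$. Let $g(\theta):=D-\sum_{(e,I)\in\cG}u_e\varphi_{e,I}|I\cap J_e(\theta)|$. We obtain $\val_\cG(\mu')\geq\sum_\theta\mu'(\theta)g(\theta)$, again with equality for $\mu'=\mu$. The claim follows for $\nu(\theta):=\mu(\theta)g(\theta)^+/Z$, where $Z:=\sum_\theta\mu(\theta)g(\theta)^+\geq\val_\cG(\mu)$.
\qed\end{proof}

We call $\nu(\theta)$ the \emph{share} of the cut~$\theta$. The algorithm starts with the grid~$\cG_1$ that has the single cell $(e,[0,T))$ for each edge~$e$. For $r=1,\dots,R$, it performs the following \emph{refinement step}:
\begin{itemize}
 \item Compute a flow~$f^r$ and a packing~$\mu_r$ for~$\cG_r$ by Lemma~\ref{lem:solve}, and the shares~$\nu_r$ of~$\mu_r$ by Lemma~\ref{lem:shares}.
 \item Bisect every cell of~$\cG_r$ for which the cuts that split it have total share at least $\gamma/N$. The resulting grid is~$\cG_{r+1}$.
\end{itemize}
Finally, it returns the cheapest of the flows $f^1,\dots,f^R$. The constructions in the next two sections are used only in the analysis.

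\section{Approximate Optimality Conditions}\label{sec:optimality}

We now show that $\val_\cP(\mu)$ is almost a lower bound on $\OPT$ if each cell of the grid~$\cP$ is split by only a small part of the packing.

\begin{definition}
A packing~$\mu$ is \emph{thin} at node~$v$ on the interval $(\alpha,\beta)$ if
\[
 \mu\{\alpha<\theta_v<\beta\}\leq\delta\cdot\Bigl(1+\min\bigl\{\mu\{\theta_v\leq\alpha\},\ \mu\{\theta_v\geq\beta\}\bigr\}\Bigr).
\]
It is \emph{spread} over a grid~$\cP$ if, for each cell $(e,[\alpha,\beta))\in\cP$ with $e=(v,w)$, it is thin at~$v$ on $(\alpha,\beta)$ and at~$w$ on $(\alpha+\tau_e,\beta+\tau_e)$.
\end{definition}

Since $|\mu|$ may be exponentially larger than the fees, the load of a spread packing can still have high peaks within a cell. We remove these peaks by passing to new, fractional cuts.

Throughout this section, let $\mu$ be a packing that is spread over~$\cP$ and has total weight $\Lambda:=|\mu|>0$. Its \emph{node potentials} are the non-increasing functions
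\[
 \pi_v(\xi):=\mu\{\theta_v>\xi\}\in[0,\Lambda].
\]
We have $\pi_s=0$ and $\pi_t=\Lambda$ on $[0,T)$, all potentials vanish from time~$T$ on, and each edge $e=(v,w)$ satisfies
\begin{equation}\label{eq:load}
 \ell_e^\mu(\xi)\geq\bigl(\pi_w(\xi+\tau_e)-\pi_v(\xi)\bigr)^+.
\end{equation}
For every level $q\in(0,\Lambda)$, the times at which the potentials drop to~$q$ or below form a cut. We will average these cuts over nearby levels.

To this end, let $h(p):=(\min\{p,\Lambda-p\})^+$, which is a $1$-Lipschitz function on~$\mathbb{R}$. Let $\sigma$ be a random number in $[-\gamma,\gamma]$ whose density~$\omega$ is proportional to $\exp(-2L|\sigma|/\gamma)$ on this interval. For $p\in\mathbb{R}$ and $q\in(0,\Lambda)$, define
\[
 \Phi(p,q):=\Pr\bigl[\,p+\sigma h(p)>q\,\bigr].
\]
For $p\in(0,\Lambda)$, and with the convention $h'(\Lambda/2):=0$, let
\[
 \sigma_{p,q}:=\frac{q-p}{h(p)},\qquad
 K(p,q):=\omega(\sigma_{p,q})\cdot\frac{1+\sigma_{p,q}\,h'(p)}{h(p)}.
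\]
We write $K=K_0+K_1$, where $K_0$ equals~$K$ if $|\sigma_{p,q}|\leq\gamma/2$ and is zero otherwise.

\begin{lemma}\label{lem:kernel}
These functions have the following properties.
\begin{enumerate}
 \item[(a)] $\Phi$ is non-decreasing in~$p$ and non-increasing in~$q$, with $\Phi(0,q)=0$ and $\Phi(\Lambda,q)=1$. If $a\geq0$ and $q+(1+\gamma)a<\Lambda$, then $\Phi(p,q+(1+\gamma)a)\leq\Phi(p-a,q)$.
 \item[(b)] $\Phi(p_2,q)-\Phi(p_1,q)=\int_{p_1}^{p_2}K(p,q)\dd p$ for $0\leq p_1\leq p_2\leq\Lambda$. Moreover, $\int_0^\Lambda K(p,q)\dd q=1$ and $\int_0^\Lambda K_1(p,q)\dd q\leq2^{-L}$.
 \item[(c)] If $H:=h(p_0)>0$ and both $p_1$ and $p_2$ are within distance $20\delta H$ of~$p_0$, then $K(p_2,q)\geq(1-4\gamma)K_0(p_1,q)$ for all~$q$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each value of~$\sigma$, the map $p\mapsto p+\sigma h(p)$ is increasing and $(1+\gamma)$-Lipschitz, and it fixes $0$ and~$\Lambda$. This shows~(a).

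For $p\in(0,\Lambda)$, we have $\Phi(p,q)=\int_{\sigma_{p,q}}^\infty\omega$. As a function of~$p$, this is locally Lipschitz, is constant near $0$ and near~$\Lambda$, and has derivative $K(p,q)$ almost everywhere. The substitution $q=p+\sigma h(p)$ turns $K(p,q)\dd q$ into $\omega(\sigma)(1+\sigma h'(p))\dd\sigma$. As $\omega$ is symmetric, $K$ integrates to one and $K_1$ integrates to
\[
 \Pr\bigl[\,|\sigma|>\gamma/2\,\bigr]=\frac{\exp(-L)-\exp(-2L)}{1-\exp(-2L)}\leq2^{-L}.
\]
This shows~(b).

For~(c), we may assume that $|\sigma_{p_1,q}|\leq\gamma/2$. Both $h(p_1)$ and $h(p_2)$ lie between $(1-20\delta)H$ and $(1+20\delta)H$. Therefore,
\[
 |\sigma_{p_2,q}-\sigma_{p_1,q}|\leq\frac{(1+|\sigma_{p_1,q}|)\cdot|p_1-p_2|}{h(p_2)}\leq\frac{(1+\gamma/2)\cdot40\delta}{1-20\delta}\leq50\delta=\frac{\gamma^2}{2L}.
\]
It follows that $|\sigma_{p_2,q}|\leq\gamma$ and $\omega(\sigma_{p_2,q})\geq\exp(-\gamma)\,\omega(\sigma_{p_1,q})$. Since $40\delta\leq\gamma$, we get
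\[
 \frac{K(p_2,q)}{K(p_1,q)}\geq\exp(-\gamma)\cdot\frac{1-\gamma}{1+\gamma}\cdot\frac{1-20\delta}{1+20\delta}\geq1-4\gamma,
\]
which completes the proof.
\qed\end{proof}

For an edge $e=(v,w)$, we define the increased fee $\hat b_e:=b_e/(1-4\gamma)$ and the \emph{overload}
\[
 d_e(\xi):=\bigl(\pi_w(\xi+\tau_e)-\pi_v(\xi)\bigr)^+-\hat b_e.
\]
For a cell $(e,I)\in\cP$ and $q\in(0,\Lambda)$, let
\[
 Q_{e,I}(q):=\int_I\Bigl(\Phi\bigl(\pi_v(\xi)+d_e(\xi),\,q\bigr)-\Phi\bigl(\pi_v(\xi),\,q\bigr)\Bigr)\dd\xi.
\]
The next lemma states that the positive and negative overloads in a cell cancel at every single level~$q$, up to an error that is covered by the increase of the fee. It is important that the first term of the bound has coefficient exactly one, since $\val_\cP(\mu)$ may be a tiny difference of two large numbers.

\begin{lemma}\label{lem:cell}
Every cell $(e,I)\in\cP$ satisfies
\[
 \int_0^\Lambda Q_{e,I}(q)^+\dd q\leq\bigl(\ell_e^\mu(I)-b_e|I|\bigr)^++2^{-L}\,\hat b_e|I|.
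\]
\end{lemma}

\begin{proof}
We abbreviate $A(\xi):=\pi_v(\xi)$, $W(\xi):=\pi_w(\xi+\tau_e)$, $d:=d_e$, and $\hat b:=\hat b_e$. Let $P:=\int_Id^+$ and $M:=\int_I(-d)^+$. Since $d\geq-\hat b$, and by~\eqref{eq:load},
\begin{equation}\label{eq:PM}
 M\leq\hat b|I|\qquad\text{and}\qquad P-M+4\gamma\hat b|I|\leq\ell^\mu_e(I)-b_e|I|.
\end{equation}
Write $Q_{e,I}=Q_{>}-Q_{<}$, where the non-negative functions $Q_{>}$ and $Q_{<}$ collect the times with $d>0$ and $d<0$, respectively. Wherever $d>0$, we have $A+d\leq W\leq\Lambda$. By Lemma~\ref{lem:kernel}(b),
\begin{equation}\label{eq:Qplus}
 Q_{>}(q)=\int_I\int_{A(\xi)}^{A(\xi)+d(\xi)^+}K(p,q)\dd p\dd\xi
 \qquad\text{and}\qquad\int_0^\Lambda Q_{>}=P.
\end{equation}
Together with \eqref{eq:PM}, this proves the claim if $P=0$ or $M\leq4\gamma\hat b|I|$.

So assume that $P>0$ and $M>4\gamma\hat b|I|$. Then $d$ takes both signs on~$I$. In particular, the fee is positive, so $\hat b\geq1$. Let $\Delta$ be the sum of the oscillations of $A$ and of~$W$ on~$I$, where the oscillation is the difference between the largest and the smallest value. The oscillation of~$d$ is at most~$\Delta$, so $|d|\leq\Delta$ on~$I$.

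We claim that $\Delta$ is small. Choose $\xi_0\in I$ with $d(\xi_0)<0$, and let $p_0:=A(\xi_0)$ and $H:=h(p_0)$. The difference $W-A$ is less than~$\hat b$ at~$\xi_0$ and larger than~$\hat b$ somewhere else in~$I$, so $|W(\xi_0)-p_0|\leq\hat b+\Delta$. For $I=[\alpha,\beta)$, the oscillation of~$A$ equals $\mu\{\alpha<\theta_v<\beta\}$, while $\mu\{\theta_v\geq\beta\}\leq p_0$ and $\mu\{\theta_v\leq\alpha\}\leq\Lambda-p_0$. As $\mu$ is spread, this oscillation is at most $\delta(1+H)$. In the same way, the oscillation of~$W$ is at most $\delta(1+h(W(\xi_0)))\leq\delta(1+H+\hat b+\Delta)$. Adding the two bounds and using $\hat b\geq1$ and $\delta\leq1/2$, we obtain
\[
 \Delta\leq10\delta\cdot\max\{H,\hat b\}.
\]
On the other hand, $\Delta\geq M/|I|>4\gamma\hat b>10\delta\hat b$. Hence, $H>\hat b$ and $\Delta\leq10\delta H$.

Consequently, for all $\xi\in I$, every number between $A(\xi)$ and $A(\xi)+d(\xi)$ is within distance $20\delta H$ of~$p_0$. Let $K^*(q)$ be the supremum of $K_0(p,q)$ over all~$p$ within this distance. Lemma~\ref{lem:kernel}(b) and~(c) give
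\[
 Q_{<}(q)\geq(1-4\gamma)\,M\cdot K^*(q).
\]
Let $Q_1$ be defined like $Q_{>}$ in~\eqref{eq:Qplus}, with $K_1$ in place of~$K$. Then $Q_{>}\leq P\cdot K^*+Q_1$. For $\lambda:=\min\{1,(1-4\gamma)M/P\}$, it follows that
\[
 Q_{e,I}\leq(1-\lambda)\,Q_{>}+\lambda\,Q_1.
\]
The right-hand side is non-negative, and its integral over~$q$ is at most $(1-\lambda)P+2^{-L}\lambda P$. By~\eqref{eq:PM}, we have $(1-\lambda)P=(P-M+4\gamma M)^+\leq(\ell^\mu_e(I)-b_e|I|)^+$ and $\lambda P\leq M\leq\hat b|I|$, which shows the claim.
\qed\end{proof}

\begin{theorem}\label{thm:criterion}
If a packing~$\mu$ is spread over a grid~$\cP$, then
\[
 \val_\cP(\mu)\leq\frac{1+2\gamma}{1-4\gamma}\cdot\OPT.
\]
\end{theorem}

\begin{proof}
We may assume that $\Lambda=|\mu|>0$. For $q\in(0,\Lambda)$, define
\[
 \theta_v(q):=\int_0^T\Phi(\pi_v(\xi),q)\dd\xi\qquad\forall v\in V.
\]
By Lemma~\ref{lem:kernel}(a), the vector $\theta(q)$ is a cut and is non-increasing in~$q$. For each edge~$e$ and time~$\xi$, the levels~$q$ with $\xi\in J_e(\theta(q))$ therefore form an interval. We denote its length by $\bar\ell_e(\xi)$.

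Let $f$ be a dynamic flow of value~$D$ and let $b'_e:=(1+\gamma)\hat b_e$. We apply Lemma~\ref{lem:weak} to $\theta(q)$ and integrate over~$q$, which yields
\begin{equation}\label{eq:integrated}
 D\Lambda\leq\sum_{e\in E}\int_0^Tf_e\,\bar\ell_e\leq\sum_{e\in E}b'_eF_e(T)+\sum_{e\in E}u_e\int_0^T(\bar\ell_e-b'_e)^+.
\end{equation}
Fix an edge $e=(v,w)$. The number $(\bar\ell_e(\xi)-b'_e)^+$ is the measure of the levels~$q$ for which both $q$ and $q+b'_e$ belong to the above interval. These levels satisfy $\theta_v(q)\leq\xi<\theta_w(q+b'_e)-\tau_e$. Exchanging the order of integration, we get
\begin{equation}\label{eq:exchange}
 \int_0^T(\bar\ell_e-b'_e)^+\leq\int_0^{(\Lambda-b'_e)^+}\bigl(\theta_w(q+b'_e)-\tau_e-\theta_v(q)\bigr)^+\dd q.
\end{equation}
Since $0\leq\Phi\leq1$, and by Lemma~\ref{lem:kernel}(a),
\begin{align*}
 \theta_w(q+b'_e)-\tau_e
 &\leq\int_0^T\Phi\bigl(\pi_w(\xi+\tau_e),\,q+b'_e\bigr)\dd\xi\\
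 &\leq\int_0^T\Phi\bigl(\pi_w(\xi+\tau_e)-\hat b_e,\,q\bigr)\dd\xi
 \leq\int_0^T\Phi\bigl(\pi_v(\xi)+d_e(\xi),\,q\bigr)\dd\xi.
\end{align*}
The integrand on the right-hand side of~\eqref{eq:exchange} is thus at most $\sum_IQ_{e,I}(q)^+$, where the sum ranges over the cells of~$e$ in~$\cP$. We insert Lemma~\ref{lem:cell} into~\eqref{eq:integrated} and obtain
\[
 \val_\cP(\mu)\leq\frac{1+\gamma}{1-4\gamma}\cdot b(f)+2^{-L}\sum_{e\in E}u_e\hat b_eT.
\]
The last term is at most $2^{-L}\cdot2mT\cU\cB\leq\gamma\leq\gamma\cdot\OPT$. The claim follows by choosing $f$ to be optimal.
\qed\end{proof}

\section{Approximation Guarantee and Running Time}\label{sec:time}

A single packing~$\mu_r$ need not be spread over~$\cG_r$: whenever we bisect the cells on which it concentrates, the next packing may concentrate somewhere else. We show that the \emph{average} of all packings can be made spread at a small loss of value.

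There are two obstacles. The algorithm controls the shares and not the weights. Moreover, thinness is most demanding for the earliest and the latest cuts at a node, and discarding these only exposes the next ones. The following lemma overcomes both by letting the weights decay geometrically towards the extremes.

\begin{lemma}\label{lem:taper}
Let $X$ be a finite family of integral cuts, possibly with repetitions, with two positive weight functions $\mu$ and $\nu$ such that $\mu(X)\leq\Lambda_0$ and $\nu(X)\leq1$. Then there are factors $\chi\colon X\to[0,1]$ with $\sum_{x\in X}\chi(x)\nu(x)\geq\nu(X)-2\gamma$ such that the packing $\chi\mu$ is thin at~$v$ on $(\alpha,\beta)$ whenever $\nu\{\alpha<\theta_v<\beta\}\leq\rho$.
\end{lemma}

\begin{proof}
We may divide a member of~$X$ into copies that share both of its weights in the same proportions. Its factor is then the corresponding average of the factors of the copies.

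The members with $\mu(x)/\nu(x)>2^L$ get the factor zero. Their total $\nu$-weight is at most $\Lambda_0/2^L\leq\gamma$. The members with $\mu(x)/\nu(x)\leq1$ form class~$0$ and get the factor one. For $c\in\{1,\dots,L\}$, class~$c$ consists of the members with $2^{c-1}<\mu(x)/\nu(x)\leq2^c$.

From each class $c\geq1$, we remove \emph{layers} $1,\dots,L$, one after the other, as follows. If the remaining members of the class have $\nu$-weight at most~$\kappa$, they all form the next layer. Otherwise, for each node~$v$, we mark remaining members of total $\nu$-weight exactly~$\kappa$ with the smallest values of~$\theta_v$, and likewise with the largest values of~$\theta_v$. A member may be marked several times, and all marked members form the next layer. The members that are left in the end form layer $L+1$. Layer~$i$ gets the factor $2^{i-L-1}$. Only the first $L$ layers of each class have a factor less than one, and their total $\nu$-weight is at most $L^2\cdot2n\kappa=\gamma$. This proves the bound on the loss.

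Now let $\nu\{\alpha<\theta_v<\beta\}\leq\rho$, and call a member \emph{inner} if $\alpha<\theta_v<\beta$. The inner members of class~$0$ have $\chi\mu$-weight at most~$\rho$. Consider a class $c\geq1$ with inner members, and let $i$ be its highest layer that contains one. The inner members of this class have $\chi\mu$-weight at most
\begin{equation}\label{eq:inner}
 2^{c+i-L-1}\cdot\rho.
\end{equation}
If $i=1$, this is at most~$\rho$. If $i>1$, an inner member remained unmarked when layer $i-1$ was formed. Hence, layer $i-1$ contains members of $\nu$-weight~$\kappa$ with $\theta_v<\beta$. Since $\rho\leq\kappa/2$, at least half of this weight belongs to members with $\theta_v\leq\alpha$. Their $\chi\mu$-weight is at least
\[
 2^{c-1}\cdot2^{i-L-2}\cdot\frac{\kappa}{2}=2^{c+i-L-1}\cdot\frac{\rho}{\delta},
\]
which is $1/\delta$ times~\eqref{eq:inner}. The same holds for the members of the class with $\theta_v\geq\beta$. Summing over all classes and using $(L+1)\rho\leq\delta$ shows that $\chi\mu$ is thin at~$v$ on $(\alpha,\beta)$.
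\qed\end{proof}

\begin{lemma}\label{lem:convergence}
The grids computed by the algorithm satisfy $\min_{r\leq R}C(\cG_r)\leq(1+\varepsilon)\cdot\OPT$.
\end{lemma}

\begin{proof}
Let $C$ denote the minimum. Let $X$ be the family of all pairs $(r,\theta)$ with $\nu_r(\theta)>0$, weighted by $\bar\mu(r,\theta):=\mu_r(\theta)/R$ and $\bar\nu(r,\theta):=\nu_r(\theta)/R$. Then $\bar\mu(X)\leq\Lambda_0$ and $\bar\nu(X)=1$.

We call a cell \emph{heavy} if the members of~$X$ that split it have $\bar\nu$-weight more than~$\rho$. This applies to all cells, whether or not they occur in one of the grids. For each edge and each depth, a cut splits at most two cells, and only cells of depth less than~$L$ can be split. So there are at most $2mL/\rho=N$ heavy cells. Every cell that contains a heavy cell is heavy, and no cell of length one is heavy. The maximal cells that are not heavy therefore form a grid~$\cP$.

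We call a refinement step \emph{bad} if it bisects a heavy cell. Since no cell is bisected twice, there are at most $N=\gamma R$ bad steps. If step~$r$ is not bad, each heavy cell of~$\cG_r$ is split by cuts of total share less than $\gamma/N$. In such a step, the cuts that split some heavy cell of~$\cG_r$ have total share at most~$\gamma$. We discard from~$X$ all pairs $(r,\theta)$ for which step~$r$ is bad or $\theta$ splits a heavy cell of~$\cG_r$. The remaining family has $\bar\nu$-weight at least $1-2\gamma$.

We apply Lemma~\ref{lem:taper} to the remaining family. Let $\chi_r(\theta)$ be the resulting factor of $(r,\theta)$, and let it be zero for all other pairs. Then
\[
 \frac1R\sum_{r=1}^R\sum_\theta\chi_r(\theta)\nu_r(\theta)\geq1-4\gamma.
\]
As no cell of~$\cP$ is heavy, the packing $\mu^*:=\frac1R\sum_r\chi_r\mu_r$ is spread over~$\cP$.

A cell of~$\cG_r$ that is split by a cut in the support of $\chi_r\mu_r$ is not heavy, so it is contained in a cell of~$\cP$. Using the concavity of $\val_\cP$, Lemma~\ref{lem:compare}, and Lemma~\ref{lem:shares}, in this order, we get
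\[
 \val_\cP(\mu^*)\geq\frac1R\sum_{r=1}^R\val_\cP(\chi_r\mu_r)\geq\frac1R\sum_{r=1}^R\val_{\cG_r}(\chi_r\mu_r)\geq(1-4\gamma)\cdot C.
\]
Theorem~\ref{thm:criterion} and $\gamma\leq\varepsilon/20\leq1/20$ now yield
\[
 C\leq\frac{1+2\gamma}{(1-4\gamma)^2}\cdot\OPT\leq(1+20\gamma)\cdot\OPT\leq(1+\varepsilon)\cdot\OPT,
\]
which shows the claim.
\qed\end{proof}

This brings us to the main result.

\begin{theorem}\label{thm:main}
Consider an instance of \MCDFP, that is, with one source, one sink, non-negative fees, and free storage, and let $\varepsilon\in(0,1]$. In time polynomial in the input size and~$1/\varepsilon$, one can either determine that the instance is infeasible or compute a fractional dynamic flow with time horizon~$T$, value exactly~$D$, and cost at most $(1+\varepsilon)\cdot\OPT$. The algorithm is deterministic, and the rates of the flow are explicitly given step functions.
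\end{theorem}

\begin{proof}
Instances that violate Assumption~\ref{ass:nontrivial} are handled by Lemma~\ref{lem:plan}. On all others, we run the algorithm of Section~\ref{sec:steps}. By Lemmas~\ref{lem:solve} and~\ref{lem:convergence}, it returns a feasible flow of the claimed cost.

Each cut splits at most $2m$ cells of a grid, and the shares sum to one. Hence, a refinement step bisects at most $2mN/\gamma$ cells. By~\eqref{eq:parameters}, there are $R\in\mathcal{O}(mnL^4/\varepsilon^4)$ steps, and every grid has at most
\[
 m+R\cdot\frac{2mN}{\gamma}\in\mathcal{O}\bigl(m^3n^2L^8/\varepsilon^8\bigr)
\]
cells. Only the grid, whose endpoints are integers in $[0,T]$, is passed from one step to the next. By Lemmas~\ref{lem:solve} and~\ref{lem:shares}, each step therefore takes polynomial time.
\qed\end{proof}

\section{Budget Constraints}

We now turn to the problem with budgets, still with one source, one sink, and free storage. We are given $k$ vectors of usage fees $b^1,\dots,b^k\in\mathbb{N}_{\geq0}^E$ and budgets $B_1,\dots,B_k\in\mathbb{N}_{\geq0}$, where $k$ is part of the input. If $B_i=0$, we delete all edges with $b^i_e>0$ and drop this budget, so we may assume that $B_i\geq1$ for all~$i$. In this section, $\cB$ bounds the fees of all $k$ kinds. Note that Theorem~\ref{thm:main} extends to rational fees and flow values by scaling.

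The step from one objective to several budgets is standard (cf.\ \citep{PST}). We use the argument of \citet{Blackwell}.

\begin{theorem}\label{thm:budgets}
Given a rational flow value $D>0$ and $\varepsilon\in(0,1]$, one can, in time polynomial in the input size and~$1/\varepsilon$, either compute a dynamic flow~$f$ with time horizon~$T$, value~$D$, and $b^i(f)\leq(1+\varepsilon)B_i$ for all~$i$, or determine that no dynamic flow of value~$D$ meets all budgets.
\end{theorem}

\begin{proof}
Let $\eta:=1/\lceil5/\varepsilon\rceil$. We maintain a vector $S\in\mathbb{R}^k$, which is initially zero, and perform $R':=4k^3/\eta^4$ iterations.

In each iteration, let $p$ be the probability vector that is proportional to the componentwise positive part~$S^+$, or the uniform vector if $S^+=0$. We apply Theorem~\ref{thm:main} with accuracy~$\eta$ to the fees $\sum_i(p_i+\eta/k)\,b^i/B_i$. A flow that meets all budgets costs at most $1+\eta$ under these fees, and $(1+\eta)^2\leq1+3\eta$. Hence, we can stop with a negative answer unless we obtain a flow~$f$ of value~$D$ with
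\[
 \sum_{i=1}^k\Bigl(p_i+\frac{\eta}{k}\Bigr)\cdot\frac{b^i(f)}{B_i}\leq1+3\eta.
\]
In this case, let $x_i:=\eta\lceil b^i(f)/(\eta B_i)\rceil-1-4\eta$ and replace $S$ by $S+x$. The rounding keeps the encoding length of~$S$ small.

The above inequality implies $p^\top x\leq0$ and $|x_i|\leq2k/\eta$. In the Euclidean norm, we thus have
\[
 \|(S+x)^+\|^2\leq\|S^++x\|^2\leq\|S^+\|^2+\frac{4k^3}{\eta^2}.
\]
After $R'$ iterations, $S_i\leq(4k^3R'/\eta^2)^{1/2}=\eta R'$ for all~$i$. The average of the $R'$ flows has value~$D$ and uses at most $(1+5\eta)B_i\leq(1+\varepsilon)B_i$ of each budget.
\qed\end{proof}

\begin{corollary}\label{cor:max}
Let $D^*$ be the maximum value of a dynamic flow with time horizon~$T$ that meets all $k$ budgets. In time polynomial in the input size and~$1/\varepsilon$, one can compute a dynamic flow with time horizon~$T$ that meets all budgets and has value at least $(1-\varepsilon)D^*$.
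\end{corollary}

\begin{proof}
If there is no $s$-$t$-path with positive capacities and transit time at most $T-1$, then $D^*=0$. Otherwise, one unit of flow can be sent along such a path with fees of at most $n\cB$ of each kind, so $1/(n\cB)\leq D^*\leq mT\cU$.

We perform a binary search over the multiples of $a:=1/(n\cB\lceil2/\varepsilon\rceil)$ between $0$ and $mT\cU+1$, using Theorem~\ref{thm:budgets} with accuracy $\varepsilon/2$. It ends with a flow of some value~$D$ (possibly the zero flow) and a negative answer for $D+a$. Since flows can be scaled down, $D\geq D^*-a\geq(1-\varepsilon/2)D^*$. Dividing the flow by $1+\varepsilon/2$ restores all budgets and leaves a value of at least $(1-\varepsilon)D^*$.
\qed\end{proof}

\section{Conclusion and Future Work}

We showed that minimum cost dynamic flows between one source and one sink, with non-negative fees and free storage, can be approximated arbitrarily well without relaxing the time horizon, the flow value, or the capacities. Together with the result of \citet{FS}, this means that any two of the three criteria time, value, and cost can be met exactly while the third is approximated by a fully polynomial-time scheme. Meeting all three is NP-hard \citep{KW}.

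The result is of a theoretical nature. The bound on the size of the grid is large, and the linear programs are solved by the ellipsoid method, so a combinatorial implementation would be desirable. Two restrictions also remain. First, the computed flow may use storage although an optimal flow does not need it, and we do not know whether a nearly optimal flow without storage always has a description of polynomial size. Second, our analysis does not cover several sources and sinks with exactly prescribed supplies and demands. The averaging in Section~\ref{sec:optimality} would then have to fix the potential of every terminal, while Lemma~\ref{lem:taper} only provides for the two extreme values.

\end{document}
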